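# Stable and coherent slope estimators cannot adapt to the shape of the error distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares, least absolute deviation, composite quantile and Walsh-average regression share three properties. They are equivariant. They are *coherent*: deleting a covariate whose fitted coefficient is zero leaves the fit unchanged. They are *stable*: the solution set is connected and upper semicontinuous in the data, which for a single-valued estimator means continuity. We prove that these properties, required on all designs with an intercept and at most two covariates, rule out adaptation. In simple linear regression with i.i.d. errors of finite Fisher information, such a slope estimator can be efficient only at log-concave densities and, up to location, at no more than one density of each entropy. It is therefore efficient on at most one location–scale family. Neither convexity nor an objective function is assumed.

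For scale equivariant, asymptotically linear estimators we find the exact efficiency frontier for any two error shapes of finite variance, and for any finite number of shapes if a convex loss is minimized. A maximum of rank dispersions approaches the frontier, and we give a local linear version for symmetric heteroscedastic errors. The best efficiency common to normal and Laplace errors is numerically 0.953. We also show that no stable, coherent, asymptotically linear estimator improves uniformly on the Walsh-average slope over regular symmetric error laws.

*AMS subject classifications:* 62G05, 62G08, 62G20

*Keywords:* Adaptive estimation; Asymptotic efficiency; Local polynomial regression; Rank dispersion; Walsh-average regression

## 1. Introduction

In the regression model

$$Y=m(T)+\sigma(T)\varepsilon, \tag{1}$$

the function $m$ and its derivatives are usually estimated by fitting a polynomial to the observations near a point $t_0$. The accuracy depends on how well the fitting criterion suits the unknown density $g$ of $\varepsilon$. Local least squares (LLS) is efficient for normal errors and local least absolute deviation (LLAD) for Laplace errors. Each loses substantially at the other law.

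Kai et al. [11] proposed local composite quantile regression (LCQR) as a compromise, governed by the number of quantiles. Feng, Zou and Wang [7] removed this parameter. Their local Walsh-average regression (LWAR) minimizes a kernel-weighted form of

$$\sum_{i\le j}|e_i+e_j|,$$

where the $e_i$ are the residuals. This criterion is convex but not additive. For symmetric errors its influence function is proportional to $G-1/2$, where $G$ is the error distribution function. A fixed, well-behaved criterion can thus change its influence function with the error law. How far can this go? Could a better criterion be efficient for both normal and Laplace errors, or improve on LWAR at every law?

Adaptation has been achieved by another route, in which a score or tuning parameter is first estimated from the data. This goes back to Stone [14] and Bickel [3]. Feng, Kao, Xu and Samworth [8] identify the best additive convex loss for each error law and learn it from pilot residuals. Young et al. [19] attain the local likelihood variance in nonparametric regression with an estimated score. See also [5,15,18]. The authors of [8] name multiple local optima as a drawback of traditional adaptive procedures. These works do not say whether some such defect is unavoidable.

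We show that it is. We consider all equivariant regression estimators that are stable and coherent, however they are computed, and study the slope in a simple linear regression whose errors have finite Fisher information.

- If such an estimator is asymptotically linear, it behaves at each error law like a convex M-estimator, and its scores at different laws obey an inequality (Theorem 1).
- It is efficient on at most one location–scale family (Theorem 2).
- Under scale equivariance and asymptotic linearity, we obtain the exact frontier of its efficiencies at two shapes of finite variance. For convex losses we obtain it for any finite number of shapes (Theorem 3).
- Among asymptotically linear estimators of this kind, the slopes of LWAR, LCQR and LLAD cannot be improved uniformly over regular symmetric laws (Theorem 4).

Our axioms have precedents. Coherence is the choice axiom of Arrow [2]. Csiszár [6] studied consistent and continuous selections from affine subspaces and, with further axioms, characterized least squares and maximum entropy. The cyclic inequalities below are those of revealed preference theory [1,17]. The entropy inequality behind Theorem 2 is a one-dimensional form of McCann's displacement convexity [12]. To our knowledge, these ideas have not previously been used to bound the efficiency of regression estimators.

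Section 2 gives the definitions and results, including an estimator for model (1). Section 3 evaluates the frontier for normal and Laplace errors. Section 4 discusses the scope of the results, and Appendix A contains the proofs.

## 2. Stable and coherent regression

### 2.1. The estimation rules

Let $n\ge4$. A *design* is an $n\times p$ matrix $\mathbf X$, with $p\in\{1,2\}$, such that $(\mathbf 1,\mathbf X)$ has full column rank. A *rule* assigns to each $y\in\mathbb R^n$ and each design a set $B(y,\mathbf X)\subset\mathbb R^p$ of fitted slopes. We call it *stable and coherent* if it satisfies the following conditions.

**(A1)** *Equivariance.* $B(y+a\mathbf 1+\mathbf Xc,\mathbf X)=B(y,\mathbf X)+c$, and $B(y,\mathbf XM+\mathbf 1c^T)=M^{-1}B(y,\mathbf X)$ for invertible $M$.

**(A2)** *Coherence.* If $B(y,(x_1,x_2))$ contains a vector with second coordinate zero, then
$$B(y,x_1)=\{b:(b,0)\in B(y,(x_1,x_2))\}.$$

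**(A3)** *Stability.* $B(y,\mathbf X)$ is nonempty, compact and connected, and is upper semicontinuous in $(y,\mathbf X)$.

The rule is *scale equivariant* if also $B(cy,\mathbf X)=cB(y,\mathbf X)$ for $c>0$. In asymptotic statements a rule means a sequence of rules, one for each $n$.

Let $L$ be a continuous function of the residual vector that is unchanged by adding constants and has bounded sublevel sets on centered vectors. A criterion containing intercepts is put in this form by minimizing over them. The minimizers of $L(y-\mathbf Xb)$ then satisfy (A1)–(A3), except possibly for connectedness. If $L$ is convex, connectedness holds too, and we speak of a *convex-loss rule*. Least squares, least absolute deviation, composite quantile and Walsh-average regression are examples.

A rule need not minimize anything. The roots of $\mathbf X^TU(y-\mathbf Xb)=0$ satisfy (A1) and (A2) whenever $U$ maps centered residual vectors to centered vectors. For instance, $U$ may be a centered score estimated from those same residuals.

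We assess rules in the model

$$Y_i=\alpha+\beta X_i+\varepsilon_i,\qquad i=1,\dots,n, \tag{2}$$

under two standing conditions.

**(C1)** The $X_i$ are i.i.d. from a fixed continuous distribution with mean 0, variance 1 and finite fourth moment.

**(C2)** The $\varepsilon_i$ are i.i.d. and independent of the $X_i$. Their density $g$ is absolutely continuous, with $\psi_g=-g'/g$ and $I(g)=E\psi_g^2(\varepsilon)<\infty$.

A rule is *asymptotically linear* at $g$ if, for some square integrable $\kappa$ with mean zero,

$$\sup_{b\in B(Y,X)}\Big|\sqrt n(b-\beta)-n^{-1/2}\sum_{i=1}^n\kappa(X_i,\varepsilon_i)\Big|=o_p(1).$$

Its efficiency is then $e(g)=\{I(g)E\kappa^2\}^{-1}$. A rule is *efficient* at $g$ if $\sqrt n(b-\beta)\to N(0,1/I(g))$ for both the smallest and the largest $b\in B(Y,X)$.

**Remark 1.** Suppose that in (1) the function $m$ is linear, $\sigma$ is constant and $T$ is uniform near $t_0$. Given their number, the observations in a window then follow (2) after standardization. Our bounds therefore apply to local linear estimates of $m'(t_0)$ with the uniform kernel.

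### 2.2. Asymptotic properties

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$. Let $\mathcal M$ be the cone of nondecreasing functions in this space with integral zero. Let $Q_g$ be the quantile function of $g$, and put $\Psi_g=\psi_g\circ Q_g$, so that $\|\Psi_g\|^2=I(g)$.

**Theorem 1.** *Suppose that (C1)–(C2) hold and that a stable and coherent rule is asymptotically linear at $g$.*

(i) *There is a $J\in\mathcal M$, called the score of the rule at $g$, such that $\kappa(x,\varepsilon)=xJ(G(\varepsilon))$ and $\langle J,\Psi_g\rangle=1$. Hence*
$$e(g)=\frac{\langle J,\Psi_g\rangle^2}{\|J\|^2I(g)}. \tag{3}$$

(ii) *Let the rule be asymptotically linear, with scores $J_1,J_2$, at densities of finite variance with quantile functions $Q_1,Q_2$. Then*
$$\min\{\langle J_1,Q_2-Q_1\rangle,\ \langle J_2,Q_1-Q_2\rangle\}\le0. \tag{4}$$

(iii) *For a convex-loss rule and any $k$ such densities, $\min_i\langle J_i,Q_{i+1}-Q_i\rangle\le0$, where $Q_{k+1}=Q_1$.*

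Let $\Pi$ denote projection onto $\mathcal M$. Part (i) gives $e(g)\le\|\Pi\Psi_g\|^2/I(g)$. This is the bound of [8] for additive convex losses, which thus holds in the whole class. Part (ii) links the behavior of a rule at different laws and leads to our main result. Put $\operatorname{Ent}(g)=-\int g\log g$.

**Theorem 2.** *Suppose that (C1)–(C2) hold and that a stable and coherent rule is efficient at $g$. Then $g$ is log-concave. If the rule is also efficient at $\tilde g$ and $\operatorname{Ent}(\tilde g)=\operatorname{Ent}(g)$, then $\tilde g$ is a translate of $g$. In particular, a rule that is efficient at every rescaling of $g$ is efficient at no density outside the location–scale family of $g$.*

The proof works along any subsequence of sample sizes. Consider, then, continuous criteria $L$ as in Section 2.1 whose minimizers are efficient for normal and Laplace errors of unknown scale. For every large $n$ there must be a data set, with at most two covariates, on which the set of *global* minimizers is disconnected.

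For $J\in\mathcal M$, Jaeckel's rank dispersion [10] is

$$D_J(e)=\sum_{i=1}^ne_{(i)}\int_{(i-1)/n}^{i/n}J(u)\,du .$$

It is convex. We use the classical fact that, under (C1)–(C2) and $\langle J,\Psi_g\rangle>0$, its minimizers are asymptotically linear with score $J/\langle J,\Psi_g\rangle$; see [10] and [9, Section 3.5]. Densities have different *shapes* if they belong to different location–scale families.

**Remark 2.** Neither (A2) nor (A3) can be omitted from Theorem 2. Let $g_1,\dots,g_k$ be log-concave densities of different shapes satisfying (C2), and put $c_j=\exp\operatorname{Ent}(g_j)$. At a rescaling of $g_i$, the statistic $\hat D_j=c_j\min_bD_{\Psi_j}(Y-Xb)$ converges to the scale factor times $c_j\langle\Psi_j,Q_i\rangle$. By (A.3) in the Appendix, this limit is strictly smallest at $j=i$. Two rules are therefore efficient on all $k$ families.

- Minimizing $\min_jc_jD_{\Psi_j}$ gives a rule that satisfies (A1) and (A2).
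- Averaging the $k$ sets of rank estimates with weights proportional to $\exp(-n\hat D_j)$ gives a rule that satisfies (A1) and (A3).

### 2.3. Asymptotic relative efficiency

We next determine how much efficiency must be given up. Let $g_1,\dots,g_k$ satisfy (C2) and have mean zero, finite variance and different shapes. For $s\in(0,\infty)^k$ define

$$e_i^*(s)=\frac1{I(g_i)}\max\big\{\langle J,\Psi_i\rangle^2:\ J\in\mathcal M,\ \|J\|\le1,\ \langle J,s_jQ_j-s_iQ_i\rangle\le0\text{ for all }j\big\}. \tag{5}$$

The maximum is attained, by weak compactness.

**Theorem 3.** *Suppose that (C1) holds and that $g_1,\dots,g_k$ are as above.*

(i) *Let a stable, coherent and scale equivariant rule be asymptotically linear at each $g_i$. If $k\ge3$, assume that it is a convex-loss rule. Then there is an $s$ such that $e(g_i)\le e_i^*(s)$ for all $i$.*

(ii) *Conversely, let all $e_i^*(s)$ be positive and let $\eta>0$. There are polynomials $J_1,\dots,J_k\in\mathcal M$ such that the rule with convex loss*
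$$L(e)=\max_{1\le j\le k}D_{J_j}(e) \tag{6}$$
*is asymptotically linear at every rescaling of $g_i$, with efficiency at least $e_i^*(s)-\eta$. Moreover, $j=i$ is the unique maximizer of $\langle J_j,Q_i\rangle$. If the $g_i$ are symmetric, the $J_j$ can be taken odd about $1/2$.*

For two shapes, therefore, nothing is gained by leaving the convex losses. Since $\langle J,\Psi_i\rangle\ge0$ on $\mathcal M$, the minimax theorem turns (5) into a finite-dimensional convex problem:

$$e_i^*(s)=\frac1{I(g_i)}\inf_{\lambda\ge0}\Big\|\Pi\Big\{\Psi_i-\sum_j\lambda_j(s_jQ_j-s_iQ_i)\Big\}\Big\|^2. \tag{7}$$

One may also compare rules at all error laws simultaneously. Least squares can be improved uniformly within our class, by the normal scores rank estimator [4]. The next theorem shows that no such improvement exists for a rank estimator with an odd score. Let $\mathcal S$ be the set of densities that satisfy (C2), are symmetric about zero, have finite variance, and are positive on an interval and zero elsewhere.

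**Theorem 4.** *Suppose that (C1) holds, and let $J_0\in\mathcal M$ be odd about $1/2$ with $\|J_0\|=1$. Let a stable and coherent rule be asymptotically linear at every $g\in\mathcal S$, with*
$$e(g)\ge\langle J_0,\Psi_g\rangle^2/I(g).$$
*Then at every $g\in\mathcal S$ its score is a multiple of $J_0$, and equality holds.*

For $J_0(u)=\sqrt3(2u-1)$ the right side is $12(\int g^2)^2/I(g)$, the efficiency of the Walsh-average slope. Step functions $J_0$ give the efficiencies of least absolute deviation and of composite quantile regression with equally spaced quantiles.

### 2.4. The local estimator

For symmetric errors, the loss (6) also estimates $m(t_0)$ itself in model (1). Let the weights $w_i$ be proportional to $K\{(T_i-t_0)/h\}$ and sum to one, and let $e_i=Y_i-a-b(T_i-t_0)$. Let $Q_e$ be the quantile function of the distribution with mass $w_i/2$ at each of $\pm e_i$. Define $\hat m(t_0)$ as the intercept of any minimizer of the convex function

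$$\max_{1\le j\le k}\langle J_j,Q_e\rangle. \tag{8}$$

Write $\mu_2=\int u^2K(u)\,du$ and $\nu_0=\int K^2$. We assume the following.

**(C3)** The observations are i.i.d. from (1), with $\varepsilon$ independent of $T$. Near $t_0$, $m$ is twice continuously differentiable, while $\sigma$ and the density $f$ of $T$ are continuous and positive. The kernel $K$ is a bounded symmetric density with compact support. Finally, $nh\to\infty$ and $nh^5=O(1)$.

**Theorem 5.** *Suppose that (C3) holds and that $g$ is symmetric, with finite variance and finite Fisher information. Let $J_1,\dots,J_k\in\mathcal M$ be polynomials that are odd about $1/2$. Suppose that $\langle J_j,Q_g\rangle$ has a unique maximizer $J=J_j$, and that $\langle J,\Psi_g\rangle>0$. Then*

$$\sqrt{nh}\Big\{\hat m(t_0)-m(t_0)-\tfrac12m''(t_0)\mu_2h^2\Big\}\to N\Big(0,\frac{\nu_0\sigma^2(t_0)}{f(t_0)I(g)e(g)}\Big)$$

*in distribution, where $e(g)$ is given by (3).*

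The bias is that of LLS. If $m''(t_0)\ne0$ and both estimators use their optimal bandwidths, the ratio of asymptotic mean squared errors is $\{\operatorname{var}(\varepsilon)I(g)e(g)\}^{4/5}$. This is the asymptotic relative efficiency (ARE) tabulated in [7].

## 3. A numerical example

Balancing LLS against LLAD corresponds to the standard normal density $g_1$ and the Laplace density $g_2(y)=e^{-|y|}/2$. Take the scale vector $(s,1)$. For $z=\Phi^{-1}(u)>0$,

$$Q_2(u)-sQ_1(u)=\xi_s(z):=-\log\{2-2\Phi(z)\}-sz .$$

Each projection in (7) replaces a decreasing stretch by a constant. On $z>0$ the resulting scores are multiples of

$$(z\wedge z_1)-\lambda_1\xi_s(z\wedge z_1)\qquad\text{and}\qquad 1+\lambda_2\xi_s(z\vee z_2).$$

The last two rows of Table 1 were obtained from (7) by numerical quadrature. Theorems 3(ii) and 5 show that they can be approached arbitrarily closely.

**Table 1.** Efficiency $e(g)$, and ARE with respect to LLS for estimating $m$.

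| Method | $e$, normal | $e$, Laplace | ARE, normal | ARE, Laplace |
|---|---|---|---|---|
| LLS | 1 | 0.500 | 1 | 1 |
| LLAD | 0.637 | 1 | 0.697 | 1.741 |
| LWAR | 0.955 | 0.750 | 0.964 | 1.383 |
| Best balanced single rank score | 0.899 | 0.899 | 0.918 | 1.599 |
| Frontier, $s\approx1.388$ | 1 | 0.835 | 1 | 1.507 |
| Frontier, $s\approx1.328$ | 0.953 | 0.953 | 0.962 | 1.675 |

The best balanced single score bisects the angle between $\Psi_1$ and $\Psi_2$, and has efficiency $(1+\sqrt{2/\pi})/2$. A maximum of two dispersions removes more than half of its shortfall. At almost the normal efficiency of LWAR, it raises the Laplace efficiency from 0.75 to 0.95. By Theorem 4, a gain of this kind cannot hold at every law.

The two ends of the frontier differ. Full efficiency at the normal still allows 0.835 at the Laplace. In contrast, a rule as in Theorem 3(i) that is efficient at the Laplace has normal efficiency exactly $2/\pi$, that of LLAD.

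To see this, apply (4) with $s\downarrow s_0=\sqrt{\pi/2}$. It gives $\langle J_1,Q_2-s_0Q_1\rangle\le0$. The function $Q_2-s_0Q_1$ is odd about $1/2$. On $(1/2,1)$ it integrates to zero and changes sign once, from negative to positive. Its integral over $(u,1)$ is therefore positive for $u\ne1/2$, so $J_1$ can increase only at $1/2$.

## 4. Discussion

An equivariant slope estimator that is efficient for two error shapes of unknown scale must give up stability or coherence. The trade-off faced by LCQR and LWAR is thus not a feature of their particular losses, or even of convexity. For two shapes, Theorem 3 gives its exact size.

The results have some limits. Conditions (A1)–(A3) are imposed on all data sets, and those on which an adaptive estimator violates them need not be typical under (2). The upper bounds concern slopes, and we claim no optimality for the intercept estimator of Theorem 5. All results are asymptotic, and no simulation study is reported. For three or more shapes, we do not know whether a stable and coherent rule that minimizes no convex loss can pass the frontier (5).

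## Appendix A. Proofs of theorems

We identify vectors that differ by a constant, and so work in the space $\mathbb R^n_0$ of centered vectors, which has dimension at least three. Euclidean length is written $|\cdot|$.

By (A1), the set of residual vectors $y-\mathbf Xb$, $b\in B(y,\mathbf X)$, depends only on the line or plane $A=y+\operatorname{span}(\mathbf X)$. Call this set $r(A)$. For a line $\ell$ in a plane $P$, (A2) becomes

$$r(P)\cap\ell\neq\emptyset\quad\Longrightarrow\quad r(\ell)=r(P)\cap\ell. \tag{A.1}$$

Define
$$C(y)=\{x\ne0:\ B(y,x)\subset(0,\infty)\}.$$
By (A1) and (A3), this is an open cone disjoint from $-C(y)$. We begin with two lemmas.

**Lemma 1.** *For a stable and coherent rule, $C(y)$ is convex for every $y$.*

**Proof.** In Steps 1 and 2, all lines and planes lie in a fixed three-dimensional affine subspace.

*Step 1. Every line $\ell$ lies in a plane $P$ with $r(\ell)\subset r(P)$.* Compare the continuity argument in [6]. Write the planes through $\ell$ as $P_\theta=\ell+\mathbb Ru_\theta$, $0\le\theta\le\pi$, where the unit vector $u_\theta$ rotates about $\ell$ and $u_\pi=-u_0$.

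Suppose that no $r(P_\theta)$ meets $\ell$. Being connected, each then lies in one of the two open half-planes $\ell\pm(0,\infty)u_\theta$. By upper semicontinuity the sign is locally constant in $\theta$, hence constant. This is impossible, since $P_\pi=P_0$ and $u_\pi=-u_0$. So some $r(P_\theta)$ meets $\ell$, and (A.1) applies.

*Step 2. Let $H$ be a plane with $y\in r(H)$, and let $\ell$ be a line through $y$ with $y\notin r(\ell)$. Then $r(\ell)$ and all the sets $r(P)$ with $P\supset\ell$ lie strictly on one and the same side of $H$.*

Let $P\supset\ell$. By (A.1), $y\notin r(P)$. Suppose that $z\in r(P)\cap H$. The line $\ell'$ through $y$ and $z$ lies in both planes, so
$$y\in r(H)\cap\ell'=r(\ell')=r(P)\cap\ell',$$
a contradiction. Hence $r(P)$ misses $H$. By connectedness it lies on one side of $H$, and by upper semicontinuity that side does not change as $P$ rotates about $\ell$. By Step 1, one of these sets contains $r(\ell)$.

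*Step 3.* It suffices to consider linearly independent $x_0,x_1\in C(y)$. Put $x_t=(1-t)x_0+tx_1$, and suppose that the segment is not contained in $C(y)$. The sets $C(y)$ and $-C(y)$ are open and disjoint, so some $x_t$ with $0<t<1$ lies in neither. The interval $B(y,x_t)$ then contains zero, that is, $y\in r(y+\mathbb Rx_t)$.

Take a three-dimensional affine subspace containing $P=y+\operatorname{span}(x_0,x_1)$. Step 1 gives a plane $H\supset y+\mathbb Rx_t$ with $y\in r(H)$. By Step 2, both $r(y+\mathbb Rx_0)$ and $r(y+\mathbb Rx_1)$ lie strictly on the same side of $H$ as $r(P)$. Their points have the forms $y-bx_0$ and $y-bx_1$ with $b>0$. Hence $y-x_0$, $y-x_1$ and $y-x_t$ all lie strictly on that side. But $y-x_t\in H$, a contradiction. □

**Lemma 2.** *Under the assumptions of Theorem 1, $\kappa(x,\varepsilon)=x\varphi(\varepsilon)$, where $E\varphi=0$ and $E\varphi\psi_g=1$. Moreover, every sequence of sample sizes has a subsequence along which the following holds for almost every $(\varepsilon_1,\varepsilon_2,\dots)$. If $d_n\in\mathbb R^n$ satisfy*
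$$|d_n|=O(\sqrt n),\qquad\liminf n^{-1}\sum_i\varphi(\varepsilon_i)d_{ni}>0,$$
*then $d_n\in C(\varepsilon_1,\dots,\varepsilon_n)$ for all large $n$.*

**Proof.** By Le Cam's third lemma, the local alternative $\beta+n^{-1/2}$ shifts the limit law of $\sqrt n(b-\beta)$ by $E\{\kappa X\psi_g(\varepsilon)\}$. By equivariance the shift is 1.

From now on take $\alpha=\beta=0$. Put $\bar\kappa=E(\kappa\mid\varepsilon)$, $\kappa_0=\kappa-\bar\kappa$ and $\omega^2=E\kappa_0^2$. We have $\omega>0$, because $E\{\kappa_0X\psi_g\}=1$. Let

$$Z_n=\frac1{\omega\sqrt n}\sum_i\kappa_0(X_i,\varepsilon_i),\qquad a_n=\frac1{\omega\sqrt n}\sum_i\bar\kappa(\varepsilon_i).$$

Choose a subsequence along which, for almost every error sequence, the remainder in the linear expansion tends to zero in conditional probability. By the strong law, for almost every error sequence $Z_n$ also satisfies the conditional Lindeberg condition, with variance tending to 1. Fix such an error sequence, and read all probabilities conditionally on it.

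Write $C_n=C(\varepsilon_1,\dots,\varepsilon_n)$. By Lemma 1 and separation, there are unit vectors $v_n\in\mathbb R_0^n$ with $v_n^Tx>0$ on $C_n$. Take *any* such vectors, and put $S_n=\sum_iv_{ni}X_i$. We claim that

$$a_n\to0\qquad\text{and}\qquad E(S_n-Z_n)^2\to0 .$$

It is enough to prove this along further subsequences on which $a_n\to a\in[-\infty,\infty]$ and $(S_n,Z_n)\to(S,Z)$ in distribution. Here $Z$ is standard normal. Since $ES_n^4$ is bounded, $ES=0$, $ES^2=1$ and $ES_nZ_n\to\rho:=ESZ$.

First, $R=S-\rho Z$ is independent of $Z$. Indeed, let $\tau_n\to0$ be the largest variance of a summand of $Z_n$. At most $\tau_n^{-1/2}$ indices have $|v_{ni}|>\tau_n^{1/4}$, and they contribute $o_p(1)$ to $Z_n$. The sums over the other indices are independent of these terms and satisfy the bivariate Lindeberg condition. Thus $S$ is the sum of a variable jointly normal with $Z$ and a variable independent of that pair. This gives the independence.

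Next, fix $\delta>0$. Outside an event of vanishing probability, $Z_n+a_n>\delta$ implies that all fitted slopes are positive. Then $X\in C_n$ and $S_n>0$. Likewise, $Z_n+a_n<-\delta$ implies $S_n<0$. In the limit, almost surely,

$$S\ge0\ \text{ on }\{Z>-a\},\qquad S\le0\ \text{ on }\{Z<-a\}.$$

Since $S$ has mean 0 and variance 1, $a$ is finite. Use independence and let the value of $Z$ approach $-a$ from each side. This gives $R=\rho a$ almost surely. As $ER=0$, we get $R=0$ and $\rho^2=1$. Then $a=0$, and the signs force $\rho=1$. The claim follows.

Since $a_n\to0$ for almost every error sequence, the central limit theorem gives $\bar\kappa=0$. Put $\varphi=E(X\kappa\mid\varepsilon)$ and $\kappa_1=\kappa-X\varphi$. By orthogonality,

$$E(S_n-Z_n)^2=\sum_i\Big\{v_{ni}-\frac{\varphi(\varepsilon_i)}{\omega\sqrt n}\Big\}^2+\frac1{n\omega^2}\sum_iE(\kappa_1^2\mid\varepsilon_i).$$

Both terms tend to zero. The second gives $\kappa_1=0$ by the strong law. The first, together with $\sum_iv_{ni}=0$, gives $E\varphi=0$.

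Finally, suppose that $d_n\notin C_n$ infinitely often. For these $n$, Lemma 1 allows us to choose $v_n$ with $v_n^Td_n\le0$. But the convergence of the first term gives $\liminf n^{-1/2}v_n^Td_n>0$, a contradiction. □

**Proof of Theorem 1.** Let $(\varepsilon,\tilde\varepsilon)$ be any coupling, with $E(\tilde\varepsilon-\varepsilon)^2<\infty$, of two laws at which the rule is asymptotically linear. Let $\varphi,\tilde\varphi$ be the functions from Lemma 2. We show that

$$E\{\varphi(\varepsilon)(\tilde\varepsilon-\varepsilon)\}\quad\text{and}\quad E\{\tilde\varphi(\tilde\varepsilon)(\varepsilon-\tilde\varepsilon)\}$$

cannot both be positive. Suppose they are. Let $y,\tilde y\in\mathbb R^n$ be formed from i.i.d. copies of the pair, and put $d=\tilde y-y$. By Lemma 2 and the strong law, there are an $n$ and a realization with $d\in C(y)$ and $-d\in C(\tilde y)$. Then $B(y,d)\subset(0,\infty)$ and $B(y+d,d)\subset(-\infty,0)$. This contradicts $B(y+d,d)=B(y,d)+1$.

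For (i), put $J=\varphi\circ Q_g$. Only its monotonicity remains to be proved. Let $c>0$, and let $A$ and $A+c$ be disjoint measurable sets in a compact subinterval of $(0,1)$. Let $\pi$ exchange them by translation and fix all other points. Take $\varepsilon=Q_g(U)$ and $\tilde\varepsilon=Q_g(\pi U)$, with $U$ uniform. Both expectations above equal

$$-\int_A\{J(u+c)-J(u)\}\{Q_g(u+c)-Q_g(u)\}\,du,$$

which is therefore nonpositive. Since $Q_g$ is strictly increasing and $A$ is arbitrary, $J(u+c)\ge J(u)$ almost everywhere, for each $c$. So $J$ has a nondecreasing version.

For (ii), use the coupling $(Q_1(U),Q_2(U))$.

For (iii), suppose that all $k$ inner products are positive, and put $y^{(j)}=(Q_j(U_i))_{i\le n}$. Lemma 2 gives a realization with $y^{(j+1)}-y^{(j)}\in C(y^{(j)})$ for every $j$. If $d\in C(y)$, the convex function $b\mapsto L(y-bd)$ has only positive minimizers, so $L(y+d)>L(y)$. Hence $L$ increases strictly around a cycle, which is impossible. □

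Below we use the density-quantile function $V_g=g\circ Q_g$. It is absolutely continuous, vanishes at 0 and 1, and has derivative $-\Psi_g$. For every nondecreasing $J\in L^2$,

$$\langle J,\Psi_g\rangle=\int_0^1V_g\,dJ. \tag{A.2}$$

The boundary terms vanish because $V_g(u)=o(u^{1/2})$ and $J(u)=o(u^{-1/2})$ at 0, and similarly at 1.

**Proof of Theorem 2.** The endpoints of $B(Y,X)$ are equivariant, hence regular, estimators of $\beta$. A regular estimator that attains the information bound is asymptotically linear in the likelihood score [16, Lemma 8.14]. So the rule is asymptotically linear with score $\Psi_g/I(g)$.

By Theorem 1(i), $\Psi_g$ is nondecreasing. Thus $V_g$ is concave and positive on $(0,1)$. It follows that $g=V_g\circ G$ is positive on an interval, vanishes elsewhere, and has a nondecreasing score $\psi_g$. Hence $g$ is log-concave, and its variance and entropy are finite.

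For log-concave $g$ and $\tilde g$ we have $Q_{\tilde g}'=1/V_{\tilde g}$ and $\operatorname{Ent}(g)=-\int_0^1\log V_g$. By (A.2) and Jensen's inequality,

$$\langle\Psi_g,Q_g\rangle=1,\qquad\langle\Psi_g,Q_{\tilde g}\rangle=\int_0^1\frac{V_g}{V_{\tilde g}}\,du\ \ge\ \exp\{\operatorname{Ent}(\tilde g)-\operatorname{Ent}(g)\}. \tag{A.3}$$

Equality holds only if $V_g/V_{\tilde g}$ is constant, that is, only if the shapes agree.

Suppose that the entropies are equal and the densities are not translates. Then their shapes differ, so $\langle\Psi_g,Q_{\tilde g}-Q_g\rangle>0$. The same holds with the roles exchanged, contradicting (4). For the last assertion, rescale $g$ to have the entropy of $\tilde g$. □

**Proof of Theorem 3.** (i) Let $J_i$ be the score at $g_i$. By scale equivariance, the score at any rescaling of $g_i$ is a positive multiple of $J_i$. Put
$$a_{ij}=\langle J_i,Q_j\rangle/\langle J_i,Q_i\rangle.$$
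These numbers are positive, since $J_i\in\mathcal M$ is nonzero and each $Q_j$ is strictly increasing.

Suppose that their product around some cycle of distinct indices exceeds 1. We can then rescale the densities on the cycle so that $s_ja_{ij}>s_i$ on each edge $i\to j$. This says that $\langle J_i,s_jQ_j-s_iQ_i\rangle>0$ on each edge, contrary to Theorem 1(ii) or (iii). So all cycle products are at most 1.

As in [17], let $s_i$ be the largest product along a path starting at $i$, the empty path counting as 1. It is finite, and $s_i\ge a_{ij}s_j$ for all $j$. Thus $J_i/\|J_i\|$ is feasible in (5), and (3) gives $e(g_i)\le e_i^*(s)$.

(ii) Take maximizers $J_i^0$ in (5), and rescale them so that $\langle J_i^0,s_iQ_i\rangle=1$. The constraints give $\langle J_j^0,Q_i\rangle\le\langle J_i^0,Q_i\rangle$. Put $J_i=J_i^0+\delta Q_i/\|Q_i\|$ with $\delta>0$ small. The shapes differ, so the Cauchy–Schwarz inequality is strict and

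$$\langle J_j,Q_i\rangle<\langle J_i,Q_i\rangle\qquad(j\ne i). \tag{A.4}$$

Polynomials in $\mathcal M$ are dense in $\mathcal M$: truncate, take Bernstein polynomials and center. We may therefore take the $J_i$ to be polynomials satisfying (A.4), for which (3) at $g_i$ is positive and exceeds $e_i^*(s)-\eta$. In the symmetric case, first replace $J_i^0$ by its odd part. This preserves all the inner products involved and does not increase the norm. The later steps preserve oddness.

Let the errors have quantile function $cQ_i$. The empirical quantile function converges in $L^2$, so $D_{J_j}(Y-Xb)\to c\langle J_j,Q_i\rangle$ in probability, uniformly over $|b-\beta|\le n^{-1/4}$. By (A.4), with probability tending to one, $L=D_{J_i}$ on this interval. The interval also contains every minimizer of $D_{J_i}$, with probability tending to one. Since $L\ge D_{J_i}$ everywhere, the two criteria then have the same minimizers. The classical result for rank estimates completes the proof. □

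**Proof of Theorem 4.** Normalize the scores of the rule to have norm 1. We first prove the following claim. For every odd nondecreasing $\tilde Q\in L^2$ and every $\eta\in(0,1)$, there is a $\tilde g\in\mathcal S$ with $\|Q_{\tilde g}-\tilde Q\|<\eta$ at which the score $\tilde J$ satisfies $\langle\tilde J,J_0\rangle\ge1-\eta$.

Put $W(u)=-\int_0^uJ_0$. This function is concave, symmetric about $1/2$ and positive on $(0,1)$, and $\int W\,dJ_0=1$. Hence $Q_0(u)=\int_{1/2}^u1/W$ is square integrable.

Approximate $\tilde Q$ by an odd nondecreasing step function whose finitely many jumps avoid the atoms of $dJ_0$. Smooth the jumps symmetrically over short intervals. This gives a smooth odd nondecreasing $\bar Q$ within $\eta/2$ of $\tilde Q$, whose derivative vanishes outside a compact set $A\subset(0,1)$ with $\int_AW\,dJ_0<\eta$.

Define $\tilde g$ by $Q_{\tilde g}=\bar Q+\delta Q_0$, where $0<\delta\|Q_0\|<\eta/2$. Then

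$$V_{\tilde g}=(\bar Q'+\delta/W)^{-1}\le W/\delta,$$

with equality outside $A$. This function is positive on $(0,1)$, vanishes at the endpoints and has a square integrable derivative. So $\tilde g\in\mathcal S$. The efficiency assumption and (A.2) give

$$\frac{1-\eta}\delta\le\int V_{\tilde g}\,dJ_0\le\int V_{\tilde g}\,d\tilde J\le\frac1\delta\int W\,d\tilde J=\frac{\langle\tilde J,J_0\rangle}\delta,$$

which proves the claim.

Now let $J$ be the score at some $g\in\mathcal S$. Suppose that its odd part is not a nonnegative multiple of $J_0$. Then there is an odd $\xi\in L^2$ with $\langle J,\xi\rangle>0>\langle J_0,\xi\rangle$. By approximation and rescaling, we may take $\xi=\chi\circ Q_g$, where $\chi$ is odd and has Lipschitz constant at most 1.

The function $\tilde Q=Q_g+\xi$ is odd and nondecreasing. For small $\eta$, the claim gives a density $\tilde g$ with

$$\langle J,Q_{\tilde g}-Q_g\rangle>0,\qquad\langle\tilde J,Q_g-Q_{\tilde g}\rangle>0,$$

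contrary to (4).

So the odd part of $J$ is $cJ_0$ with $0\le c\le1$. Since $\Psi_g$ is odd, $e(g)=c^2\langle J_0,\Psi_g\rangle^2/I(g)$. The inner product is positive by (A.2), so the efficiency assumption forces $c=1$. Hence $J=J_0$. □

**Proof of Theorem 5.** We first treat the single criterion $\langle J,Q_e\rangle$. Put $\gamma=(nh)^{-1/2}$, $z_i=(1,(T_i-t_0)/h)^T$, $\sigma_0=\sigma(t_0)$ and
$$\Delta_i=m(T_i)-m(t_0)-m'(t_0)(T_i-t_0).$$
In the local parameter $\theta=\gamma^{-1}(a-m(t_0),\,h\{b-m'(t_0)\})^T$, the residuals are

$$e_i=\sigma(T_i)\varepsilon_i+\delta_i,\qquad\delta_i=\Delta_i-\gamma z_i^T\theta .$$

Fix $\theta$ and condition on the design. With probability tending to one, $\max_iw_i=O(\gamma^2)$, and $\delta_i=O(\gamma)$ uniformly in the window.

Let $q(y,e)=\tfrac12\operatorname{sgn}(y)1\{|e|<|y|\}$, and put
$$F_n(y)=\tfrac12+\sum_jw_jq(y,e_j),\qquad\bar F_n=EF_n.$$
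Almost surely there are no ties, and the negative gradient of $\gamma^{-2}\langle J,Q_e\rangle$ is

$$S_n(\theta)=\gamma^{-1}\sum_iw_iz_iJ\{F_n(e_i)\}+O(\gamma).$$

Expand $J$ about $\bar F_n(e_i)$. Since $E\{F_n(e_i)-\bar F_n(e_i)\}^2=O(\gamma^2)$, the quadratic remainder contributes $O_p(\gamma)$. Apart from diagonal terms of order $\gamma$, the linear part is $\gamma^{-1}\sum_{i\ne j}w_iw_jz_iu_{ij}$, where

$$u_{ij}=J'\{\bar F_n(e_i)\}\big[q(e_i,e_j)-E\{q(e_i,e_j)\mid e_i\}\big].$$

We have $E(u_{ij}\mid e_i)=0$. Also, $u_{ij}$ is a bounded odd function of $e_i$. Since $g'\in L^1$, the law of $e_i$ is within $O(\gamma)$ of a symmetric law in total variation, so $E(u_{ij}\mid e_j)=O(\gamma)$. By Hoeffding's decomposition the double sum has second moment $O(\gamma^4)$. The linear part is therefore $O_p(\gamma)$.

The function $J\circ\bar F_n$ is odd and converges uniformly to $J\{G(\cdot/\sigma_0)\}$. Translation of $g$ is differentiable in $L^1$, so

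$$EJ\{\bar F_n(e_i)\}=\delta_i\{c+o(1)\},\qquad c=\langle J,\Psi_g\rangle/\sigma_0,$$

uniformly in the window. The variance of $J\{\bar F_n(e_i)\}-J\{G(\varepsilon_i)\}$ also tends to zero uniformly. Consequently

$$S_n(\theta)=\gamma^{-1}\sum_iw_iz_i\big[J\{G(\varepsilon_i)\}+c\Delta_i\big]-M\theta+o_p(1),\qquad M=c\operatorname{diag}(1,\mu_2).$$

Increments of a convex function along a segment lie between the lower and upper Riemann sums of its directional derivative. So the rescaled criterion, centered at $\theta=0$, equals $-\theta^TS_n(0)+\theta^TM\theta/2+o_p(1)$. By the convexity lemma [13], all its minimizers are $M^{-1}S_n(0)+o_p(1)$.

Now $\sum_iw_i\Delta_i=\tfrac12m''(t_0)\mu_2h^2+o_p(h^2)$, and $\gamma^{-2}\sum_iw_i^2\to\nu_0/f(t_0)$ in probability. The Lindeberg theorem gives the stated limit for the single criterion.

Finally, $Q_e\to\sigma_0Q_g$ in $L^2$, in probability and uniformly for bounded $\theta$. By uniqueness of the maximizer, (8) equals $\langle J,Q_e\rangle$ on any bounded set of $\theta$, with probability tending to one. It is at least $\langle J,Q_e\rangle$ everywhere. Hence the two criteria have the same minimizers with probability tending to one. □
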